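# Unmixing Latent Tree Models with Low-Order Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent tree model is determined by its three-variable marginals, and can be computed from them efficiently. We ask what replaces these two facts for a mixture of $r$ latent trees on $n$ observed variables, when the trees are unknown and arbitrary and the numerical parameters are generic. For every fixed $t\ge7$, we prove that marginals of order $t$ identify $\Theta(n^{t-2})$ components, and in the worst case over trees no more. Constant order thus suffices for polynomially many components, although the threshold lies a factor of $n$ below the parameter count. We also give a deterministic algorithm that recovers all trees, weights and transition matrices from exact marginals of order $O(\log r)$. It runs in time polynomial in both $n$ and $r$, for $r$ up to $2^{\Omega(n)}$. Neither result requires the trees to share structure or the components to be well separated.

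## 1 Introduction

Latent variable models are often fitted by matching low-order statistics of the data. For this to succeed, two conditions must hold: *(i)* the statistics determine the model; and *(ii)* the model can be computed from them efficiently. A single latent tree model, in which the leaves of a tree-structured Markov field are observed and the other vertices are hidden, meets both conditions with marginals of order three (Chang, 1996; Mossel and Roch, 2006).

Heterogeneous data call for mixtures in which each component has its own tree. At special parameter values a mixture can imitate a different tree (Matsen and Steel, 2007), so one asks for guarantees at generic parameters. Rhodes and Sullivant (2012) proved that the full joint distribution identifies a mixture of $r<k^{\lceil n/4\rceil-1}$ models with $k$ states on a common tree. They also treated trees with shared deep splits, and Kagy and Sullivant (2025) extended this to other substitution models. For unrelated trees there are results on two or three components under group-based models (Allman et al., 2011; Long and Sullivant, 2015; Hollering and Sullivant, 2021). On the algorithmic side, Mossel and Roch (2012) treat a fixed number of typical trees as $n$ grows. Anandkumar et al. (2012) treat fully observed trees whose union has small separators.

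These works leave both conditions open for general mixtures. They do not determine which order of marginals $r$ components require, or whether recovery is possible in time polynomial in $r$.

We answer both questions for generic parameters and exact marginals. For fixed $t\ge 7$, the number of components identified by marginals of order $t$, whatever the trees, is $\Theta(n^{t-2})$. Counting $\Theta(n^t)$ equations against $\Theta(n)$ parameters per component would suggest $n^{t-1}$, and this prediction fails even when all trees are equal. Recovery takes $n^4r^{O(1)}$ operations once $n$ exceeds a constant multiple of $\log r$.

The closest earlier technique is the stationarity argument of Nenashev (2017) and Blomenhofer and Casarotti (2023, 2025). It shows that generic tangent spaces of invariant varieties in an irreducible representation are independent, which gives finitely many decompositions. Marginals of bounded order form a reducible representation, and we need uniqueness and an algorithm. We therefore develop a version of the argument that locates linear relations and can be iterated.

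## 2 Summary of the Analysis and Contributions

Applying an invertible channel to each leaf turns a latent tree model into another model on the same tree. The same operation acts linearly on the marginals of order $t$ (sec. 3). A subspace attached to one component can therefore be moved independently of those attached to the others.

Sec. 4 studies the tangent space of a single tree. Its main property is expansion: the translates of any $\kappa$-dimensional subspace span $\Omega(\kappa n^{t-2})$ dimensions (claim 4). Sec. 5 shows that a linear relation among generically moved subspaces is confined to subspaces that expand little (claim 6). Iterating this eliminates all relations among the tangent spaces of the components. Sec. 6 deduces uniqueness and gives the matching obstruction (theorem 9).

The algorithm is in sec. 7. We arrange the distribution as a matrix whose rows correspond to a small set of leaves, and whose columns correspond to low-degree monomials in the others. Every tree gives this matrix a small rank (claim 10). Intersecting row spaces yields the linear span of the components (claim 12), and an eigenproblem separates them (claim 13).

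The main contributions are:

- The number of components identified by marginals of order $t$, up to a constant factor for each fixed $t\ge7$, with explicit bounds for all $7\le t\le n$ (theorem 9).
- A recovery algorithm for arbitrary unknown trees that is polynomial in the number of components (theorem 14).
- An expansion criterion for the independence of generic translates in a representation that need not be irreducible (corollary 7).

## 3 Preliminaries

Fix integers $m\ge k\ge2$. Observed variables take values in $\{0,\dots,m-1\}$ and hidden variables in $[k]=\{1,\dots,k\}$.

A *tensor* $v$ on a set $B$ of observed variables is a complex array indexed by their joint values. We write $V(B)$ for the space of such tensors. A tensor acts on functions by $v(h)=\sum_xv(x)h(x)$, and its *mass* is $v(1)$. Its *marginal* $v|_S$ is obtained by summing out the variables outside $S$.

A *monomial* with support $S$ is a function $\prod_{a\in S}\mathbf 1[x_a=c_a]$ with all $c_a\ne0$. Its degree is $|S|$. The monomials of degree at most $t$ form a basis of $\mathcal F_t(B)$, the span of the functions of at most $t$ variables in $B$. This space has dimension
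$$N_t(|B|)=\sum_{j\le t}\binom{|B|}{j}(m-1)^j .$$
Its dual $V_t(B)$ is the space of *marginals of order $t$*. A tensor and its image in $V_t(B)$ are denoted by the same letter.

Let $G_B$ be the product, over $a\in B$, of the group of invertible complex $m\times m$ matrices with column sums one. It is a connected algebraic group. It acts on tensors one variable at a time and commutes with marginalization, so it acts on $V_t(B)$. Its Lie algebra $\mathfrak g$ is spanned by the operators $\xi_a$ that apply a matrix with zero column sums to a single variable $a$. For a subspace $K$ of a representation, $\langle K\rangle$ denotes the span of all its translates.

**Claim 1.** *For every subspace $K\subseteq V_t(B)$,*
$$\dim\langle K\rangle\ \ge\sum_{|S|\le t,\ K|_S\ne0}(m-1)^{|S|}.$$

*Proof.* Group the coordinates by support to write $V_t(B)=\bigoplus_{|S|\le t}H_S$, where $H_S=(\mathbb C^{m-1})^{\otimes S}$. On one variable, with mass $c$ and remaining coordinates $p$, the group consists of the maps $(c,p)\mapsto(c,Ap+cb)$ with $A$ invertible.

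Under the elements with $b=0$, the $H_S$ are irreducible and pairwise non-isomorphic. Hence $\langle K\rangle$ is a sum of some of them. Taking $b\neq0$ at a variable $a\notin S$ shows that if $H_S$ occurs and $|S|<t$, then $H_{S\cup\{a\}}$ occurs. Finally, $K|_S\ne0$ implies that $H_{S'}$ occurs for some $S'\subseteq S$. ∎

A statement holds *generically* if it holds on a non-empty Zariski-open set. Finitely many generic statements hold simultaneously on an irreducible parameter space.

## 4 Latent Tree Models

### 4.1 The Model

**Definition 2.** Let $T$ be a tree with leaves $[n]$, $n\ge3$, whose internal vertices have degree three. Each vertex $u$ carries a variable $y_u$. Internal variables are hidden, and at a leaf $y_a=x_a$ is observed. Given a matrix $\theta_e$ for each edge, called its *potential*, set
$$P_\theta(x)=\sum_{\text{hidden }y}\ \prod_{e=uu'}\theta_e(y_u,y_{u'}).$$
A *mixture* on trees $T_1,\dots,T_r$ is a sum $P=\sum_iP_i$, where $P_i$ is such a tensor on $T_i$.

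Non-negative potentials give the general Markov model on $T$, multiplied by a weight $P_\theta(1)$. The proofs allow complex potentials. The usual parameters (weight, root law and transition matrices) are the image of the potentials under a dominant rational map. Our conclusions for generic potentials therefore hold outside a Lebesgue-null set of those parameters. The trees themselves are always arbitrary.

A non-negative model is *regular* if the joint table of the two ends of every edge has rank $k$. Generic positive potentials give regular models. We use three standard properties.

**Restriction.** Let $A\subseteq[n]$ with $|A|\ge3$. Take the subtree spanning $A$ and suppress its vertices of degree two, obtaining a tree $T|_A$ with $2|A|-3$ edges. Each of these edges is a path in $T$. Its *tile* is that path together with the subtrees hanging from its interior vertices. Every leaf outside $A$ lies in exactly one tile.

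Summing over a tile with its two ends fixed gives a potential on $T|_A$, and these potentials produce $P_\theta|_A$. This polynomial map on potentials is onto: use stochastic matrices on the hanging subtrees, and identity matrices on all but one edge of each path. Restrictions of generic models are thus generic.

**Factorization at an edge.** An internal edge $e$ divides the leaves into sides $S,S'$, and
$$P_\theta=\sum_{l,l'\in[k]}\theta_e(l,l')\,\alpha_l\otimes\beta_{l'},\qquad \alpha_l\in V(S),\ \beta_{l'}\in V(S'). \tag{1}$$
Generically, for every leaf $a\in S$ the marginals $\alpha_1|_a,\dots,\alpha_k|_a$ are independent. Indeed, they form a product of rank-$k$ potentials and invertible diagonal matrices. The same holds for the $\beta_l$.

**Quartets.** If $T|_{\{a,b,c,d\}}$ separates $ab$ from $cd$, the marginal arranged as an $ab\times cd$ matrix has rank at most $k$, by eq. 1. The other two arrangements generically have rank $k^2$. Each is a diagonal matrix holding the entries of the middle potential, multiplied on both sides by Kronecker products of leaf potentials. Marginals of order four therefore reveal all quartets, and hence $T$, in $O(n^4)$ operations.

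### 4.2 The Tangent Space of One Tree

Let $\mathcal T$ be the image of the differential of $\theta\mapsto P_\theta$. For a function $\varphi$ of all the variables, let $P_\theta[\varphi]$ be the tensor obtained by inserting the factor $\varphi(y)$ into the sum in def. 2. Let $\Phi$ be the span of the functions that depend on the two ends of a single edge.

When no potential has a zero entry, $\mathcal T=\{P_\theta[\varphi]:\varphi\in\Phi\}$. The dimension
$$D=\dim\Phi=k+(n-3)k(k-1)+nk(m-1)\le2nm^2$$
does not depend on $T$. Write $\mathcal T_e$ for the part of $\mathcal T$ coming from the edge $e$. For internal $e$ it is the span of the tensors $\alpha_l\otimes\beta_{l'}$ in eq. 1.

A *triple at* an internal vertex $u$ consists of one leaf from each of its three branches. Part (a) of the next claim is the argument of Chang (1996).

**Claim 3.** *Choose any triple $\tau_u$ at each internal vertex $u$.*

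*(a) Among regular models on $T$, the marginals on the $\tau_u$ determine the weight, root law and transition matrices, up to relabeling hidden states.*

*(b) For generic $\theta$, the map $\varphi\mapsto(P_\theta[\varphi]|_{\tau_u})_u$ is injective on $\Phi$.*

*(c) Let $\theta$ be generic and let $e,e'$ have no common vertex. If $v\in\mathcal T_e$ and $v'\in\mathcal T_{e'}$ have the same marginals of order three, then $v=v'\in\mathbb CP_\theta$.*

The proof is in app. A.1. By part (b), we may regard $\mathcal T$ as a $D$-dimensional subspace of $V_t([n])$ whenever $t\ge3$.

**Claim 4 (expansion).** *Let $7\le t\le n$ and $N=N_{t-2}(n-2)$. For generic $\theta$, every subspace $K\subseteq\mathcal T\subseteq V_t([n])$ satisfies*
$$\dim\langle K\rangle\ge\frac{N}{13mt}\,\dim K .$$

*Proof.* Call an internal vertex *active* if $K$ has a non-zero marginal on every triple at it. Let $q$ be the number of active vertices. At each inactive vertex choose a triple on which $K$ vanishes, and at each active vertex choose any triple. Claim 3(b) gives $\dim K\le m^3q$.

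Let $u$ be active. Its largest branch has at least $n/3$ leaves. Fix leaves $a,b$ in the other two branches. For each size from $3$ to $t$, at least a third of the sets $S\supseteq\{a,b\}$ of that size meet the largest branch. These sets contain a triple at $u$, so $K|_S\ne0$. Their total weight in claim 1 is at least $(m-1)^2(N-1)/3$.

A set $S$ is counted for $u$ only if $u$ is an internal vertex of $T|_S$, so it is counted fewer than $t$ times. Hence $\dim\langle K\rangle\ge q(m-1)^2(N-1)/(3t)$. The claim follows from $(m-1)^2\ge m^2/4$ and $N\ge32$. ∎

**Claim 5 (rigidity).** *Let $7\le t\le n$ and let $\theta$ be generic. If $v\in\mathcal T$ and $\mathfrak gv\subseteq\mathcal T$ in $V_t([n])$, then $v\in\mathbb CP_\theta$.*

*Proof sketch (full proof in app. A.2).* After restriction to seven leaves, the hypothesis places $v$ in $\mathcal T_e$ for every internal edge $e$. Two of these edges are disjoint, so claim 3(c) applies. ∎

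## 5 Sums of Moving Subspaces

A *relation* among subspaces $U_1,\dots,U_r$ is an identity $\sum_iu_i=0$ with *terms* $u_i\in U_i$. The following claim adapts the stationarity argument of Blomenhofer and Casarotti (2025) to an arbitrary representation.

**Claim 6.** *Let a connected complex algebraic group $G$ act linearly on a finite-dimensional space, and let $U_1,\dots,U_r$ be subspaces of dimension at most $\rho$. There are subspaces $K_i\subseteq U_i$ satisfying*
$$\dim\langle K_i\rangle\le\sum_j\dim U_j+\rho\dim K_i \tag{2}$$
*such that, for generic $(g_1,\dots,g_r)\in G^r$, every relation among the $g_iU_i$ has its terms in the $g_iK_i$.*

*Proof sketch (full proof in app. A.3).* Intersect $U_i$ with a sum of generic translates of the other subspaces. Add further translates as long as the intersection grows. When growth stops, the intersection no longer depends on which translates were chosen. All of its own translates then lie in the sum. ∎

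**Corollary 7.** *In the setting of claim 6, the following hold for generic $g_1,\dots,g_r$.*

*(a) Suppose that the representation is $V_t(B)$ under $G_B$, that $j\le t\le|B|$, and that $(r+\rho)\rho<N_{t-j}(|B|-j)$. Then all terms of every relation among the $g_iU_i$ vanish on $\mathcal F_j(B)$.*

*(b) Suppose that $\dim\langle K\rangle\ge(r+2\rho)\dim K$ for every subspace $K$ of each of $U_2,\dots,U_r$. Then the sum of $g_1U_1,\dots,g_rU_r$ is direct.*

*Proof.* (a) If $K_i|_S\ne0$ for some $S$ of size $j$, then counting supersets of $S$ in claim 1 gives $\dim\langle K_i\rangle\ge N_{t-j}(|B|-j)$. This contradicts eq. 2. Thus $K_i$ vanishes on $\mathcal F_j(B)$, and so do its translates.

(b) Use induction on $\mu=\max_{i\ge2}\dim U_i$. The case $\mu=0$ is trivial. For $\mu\ge1$ and $i\ge2$, eq. 2 gives
$$(r+2\rho)\dim K_i\le\rho+(r-1)\mu+\rho\mu<(r+2\rho)\mu .$$
Hence $\dim K_i<\mu$. Generically, every relation is a relation among $g_1U_1,g_2K_2,\dots,g_rK_r$, and the induction hypothesis applies to these. ∎

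Part (b) assumes no expansion of $U_1$. Its iteration is what makes our threshold sharp, since a single use of eq. 2 would lose a factor of $D=\Theta(n)$.

We apply the corollary to subspaces that depend on the potentials and satisfy $U_i(g\theta_i)=gU_i(\theta_i)$, where $g$ acts on the leaf potentials. Its conclusions then hold for the subspaces $U_i(\theta_i)$ themselves at generic potentials (app. B).

## 6 Identifiability Analysis

**Definition 8.** A tuple of trees $(T_1,\dots,T_r)$ is *identifiable at order $t$* if a generic mixture on it has the following property. Every mixture of at most $r$ non-negative models, on any trees, that has the same marginals of order $t$ also has the same trees and parameters. Equality is up to reordering components and relabeling hidden states.

The competing mixture is not assumed to be generic. A *cherry* is a pair of leaves with a common neighbor.

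**Theorem 9.** *Let $7\le t\le n$ and $N=N_{t-2}(n-2)$.*

- *If $r\le N/(13mt)-4n^2m^4$, every tuple of $r$ trees is identifiable at order $t$.*
- *If $r>(m-1)^2N/(k(k-1))$, no tuple of $r$ trees with a common cherry is identifiable at order $t$. This includes every tuple of equal trees.*

*For fixed $m$ and $t$, the largest $r$ for which all tuples are identifiable is therefore $\Theta(n^{t-2})$.*

*Proof sketch (full proof in app. A.4).* By claim 4 and corollary 7(b), the tangent spaces $\mathcal T_i$ of the components are independent. They remain so when one of them is enlarged to $\mathcal T_i+\mathfrak g\mathcal T_i$. A second decomposition must have the same sum of tangent spaces. Rescaling one of its components leaves that sum fixed, and claim 5 then places this component in the span of the $P_i$. A dimension count shows that it is one of them.

For the converse, each component has $k(k-1)$ parameter directions that affect only marginals containing both leaves of the cherry. Those marginals supply only $(m-1)^2N$ additional coordinates. ∎

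The passage from tangent spaces to uniqueness follows the contact locus method for tensor identifiability (see Chiantini and Ottaviani, 2012). Theorem 9 shows that $r=n^\alpha$ components are identified, for large $n$, at any order $t\ge7$ with $t>\alpha+2$. For example, order seven handles $\Theta(n^5)$ unrelated trees.

## 7 Recovery Algorithm

Theorem 9 gives no efficient way to find the components. To obtain one, we need a matrix on which every tree has small rank. For a set $A$ of leaves and a degree $d$, consider the pairing
$$(p,h)\mapsto P(ph),\qquad p\text{ any function of }x_A,\quad h\in\mathcal F_d(A^c). \tag{3}$$

**Claim 10.** *Let $|A|=s\ge3$ and $d\le s$. For a single model on any tree, the pairing in eq. 3 has rank at most $\binom{2s}{d}m^{2d}$.*

*Proof.* Let $h$ be a monomial of degree at most $d$. Choose $d$ of the $2s-3$ tiles so that they cover its support. Since $h$ factors over tiles, the tensor $p\mapsto P_\theta(ph)$ is a model on $T|_A$. Its potentials equal those of $P_\theta|_A$ outside the chosen tiles. By multilinearity in the potentials, it lies in a space of dimension at most $m^{2d}$ that depends only on $\theta$ and the chosen tiles. Summing over the choices of tiles gives the bound. ∎

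Cohen, Tamari and Shashua (2017) bound matricization ranks of tree decompositions by tiling an index set with nodes of the tree. Their bound concerns the whole matricization and is exponential in the number of tiles. Here the restriction on degree means that each column touches only $d$ tiles.

We now fix constants. Choose an integer $\lambda\ge2$, depending only on $m$, such that $\gamma=6\lambda m^2$ satisfies $2^\lambda\ge3\gamma^2$. Call an even integer $d\ge2$ *admissible* if
$$r\le2^d\qquad\text{and}\qquad n\ge9\gamma^4d .$$
For $|A|=\lambda d$, let $C(A)\subseteq V_d(A^c)$ be the row space of eq. 3 for the mixture $P$. It consists of the functionals $h\mapsto P(ph)$. Define $C_i(A)$ in the same way from $P_i$, so that $C(A)\subseteq\sum_iC_i(A)$.

**Claim 11.** *Let $d$ be admissible. For a generic mixture and all sets $A,A'$ of size $s=\lambda d$:*

*(a) There are functions $p_1,\dots,p_r$ of $x_A$ such that $P_j(p_ih)=\delta_{ij}P_i(h)$ for all $i,j$ and all $h\in\mathcal F_d(A^c)$.*

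*(b) Let $B=(A\cup A')^c$. All terms of every relation among the spaces $C_i(A)|_B+C_i(A')|_B$ vanish on $\mathcal F_{d/2}(B)$.*

*Proof.* By claim 10, each component has rank at most $(2e\lambda m^2)^d\le\gamma^d$. With $\rho=2\gamma^d$,
$$(r+\rho)\rho\le6\gamma^{2d}<(3\gamma^2)^d .$$

(a) Let $U_i\subseteq V(A)=V_s(A)$ be the column space of eq. 3 for $P_i$. It is equivariant under $G_A$. Since $N_s(s)=m^s\ge(3\gamma^2)^d$, corollary 7(a) with $j=0$ shows that all terms of a relation among the $U_i$ have mass zero. The map $\sum_ju_j\mapsto u_i(1)$ is therefore well defined on $\sum_jU_j$. Extend it to a linear functional on $V(A)$. This functional is the required function $p_i$.

(b) These subspaces of $V_d(B)$ are equivariant under $G_B$ and have dimension at most $\rho$. For $j=d/2$ we have $|B|-j\ge n-2s-j\ge9\gamma^4j$. Thus
$$N_j(|B|-j)\ge\binom{|B|-j}{j}\ge(9\gamma^4)^j=(3\gamma^2)^d,$$
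and corollary 7(a) applies. ∎

By part (a), each $C(A)$ contains the marginals of all the individual components. It also contains unwanted vectors, in which a component has been reweighted through $x_A$. Varying $A$ removes these.

**Claim 12.** *Let $d\ge8$ be admissible, and set*
$$\Lambda'=\{v\in V_d([n]):\ v|_{A^c}\in C(A)\text{ for all }A\text{ of size }\lambda d\}.$$
*For a generic mixture, the image $\Lambda$ of $\Lambda'$ in $V_{d/2-1}([n])$ equals $\operatorname{span}\{P_1,\dots,P_r\}$.*

*Proof sketch (full proof in app. A.5).* Claim 11(b) splits any $v\in\Lambda'$ into one piece per component, consistently across all $A$. Placing $A$ on either side of an edge $e$ of $T_i$ shows that the $i$th piece lies in $\mathcal T_e$. This works for two disjoint edges, so claim 3(c) applies. ∎

It remains to find the components inside their span. We use a linear system whose solutions are the operators that preserve each component, as in the adjoint algebra method of Garg, Kayal and Saha (2020).

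**Claim 13.** *Let $d_0$ be admissible, let $|A|=\lambda d_0$, and let $\Lambda$ be the span of the $P_i$ in $V_{(\lambda+1)d_0}([n])$. Let $\mathcal Y$ consist of the linear maps $Y:\Lambda\to\Lambda$ for which some function $p$ of $x_A$ satisfies*
$$(Yv)(h)=v(ph)\qquad\text{for all }v\in\Lambda,\ h\in\mathcal F_{d_0}(A^c). \tag{4}$$
*For a generic mixture, the $P_i$ form a basis of $\Lambda$, and $\mathcal Y$ is the space of all maps that are diagonal in this basis.*

*Proof.* We use claim 11 at degree $d_0$ with $A'=A$. Generically all masses $P_i(1)$ are non-zero, and $P_i|_{A^c}\in C_i(A)$. If $\sum_ic_iP_i=0$, part (b) gives $c_iP_i(1)=0$. The $P_i$ are therefore independent.

The function $p_i$ of part (a) solves eq. 4 for the projection onto $P_i$. Hence $\mathcal Y$ contains all diagonal maps.

Conversely, let $(Y,p)$ solve eq. 4 and write $YP_i=\sum_jY_{ji}P_j$. In $V_{d_0}(A^c)$,
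$$\big(Y_{ii}P_i-P_i(p\,\cdot)\big)+\sum_{j\ne i}Y_{ji}P_j=0 .$$
This is a relation among the $C_j(A)$. Part (b) gives $Y_{ji}P_j(1)=0$ for $j\ne i$. ∎

We count arithmetic operations, comparisons, and extractions of the roots of a polynomial with distinct real roots. For rational parameters all roots that occur are rational. The running time is then also polynomial in the Turing model, with polynomial dependence on the bit length of the parameters.

**Theorem 14.** *There are a constant $C=C(m)$ and a deterministic algorithm with the following property. Let $n\ge C\log_2(2r)$, and let $P$ be a generic mixture with positive potentials on any $r$ trees. Given $k$, $r$ and access to exact marginals of $P$ of order at most $C\log_2(2r)$, the algorithm returns every tree, weight, root law and transition matrix. It uses $O(n^4(2r)^C)$ operations.*

*Proof.* Let $d_0\ge2$ be the least even integer with $2^{d_0}\ge r$. Put
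$$d=2(\lambda+1)d_0+2,\qquad n_0=9\gamma^4d=O(\log 2r).$$
Both $d_0$ and $d$ are admissible on $n_0$ leaves, and $d/2-1=(\lambda+1)d_0\ge4$. Take $C$ large enough that $n_0\le C\log_2(2r)$.

Extend each set of four leaves to a set of $n_0$ leaves. The marginal of $P$ on that set is a generic mixture on the restricted trees. Apply the following steps to it.

1. Compute $\Lambda$ as in claim 12.
2. Solve eq. 4, which is linear in $(Y,p)$, to obtain a basis $Y_1,\dots,Y_r$ of $\mathcal Y$.
3. Find $z\in[r^3]$ for which $\sum_lz^{l-1}Y_l$ has distinct eigenvalues, and compute its eigenvectors.
4. Expand $P\in\Lambda$ in these eigenvectors.

By claim 13, the difference of any two eigenvalues in step 3 is a non-zero polynomial in $z$ of degree less than $r$. A suitable $z$ thus exists. The eigenlines are the lines through the $P_i$, so the terms of the expansion in step 4 are the $P_i$ themselves. All matrices involved have size $2^{O(n_0)}=(2r)^{O(1)}$.

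Generically the masses $P_i(1)$ are distinct, so they match components across the $O(n^4)$ runs. We now have all marginals of order four of every component. The quartet test of sec. 4.1 gives its tree, and the procedure in app. A.1 gives its parameters. ∎

## 8 Conclusion

Generic mixtures of latent trees satisfy both requirements of the method of moments, with no restriction on the trees. Marginals of fixed order $t\ge7$ identify $\Theta(n^{t-2})$ components, and a shared cherry shows that this is the limit. Marginals of logarithmic order allow recovery in time polynomial in the numbers of variables and components.

The results concern exact marginals. We do not bound condition numbers, and we claim no polynomial sample complexity. The exponent $C$ is large and has not been optimized. It remains open whether polynomial time is possible at the optimal order of theorem 9, and what the thresholds are for $t<7$.

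## Appendix A. Deferred Proofs

### A.1 Proof of Claim 3

We use the following fact. If each of the three families $(a_l),(b_l),(c_l)$ is linearly independent, then $\sum_{l\le k}a_l\otimes b_l\otimes c_l$ has a unique decomposition into $k$ rank-one terms (Kruskal, 1977). The terms can be computed by an eigendecomposition of size $k$ (Leurgans et al., 1993).

(a) In a regular model, every hidden state has positive probability, and the channel from any hidden variable to any leaf has rank $k$. The three leaves of $\tau_u$ are independent given $y_u$. Their marginal therefore determines the weight, the law of $y_u$, and the channels from $y_u$ to these leaves, up to relabeling the states of $u$.

Root $T$ at an internal vertex and proceed upwards from the leaves. Let $u'$ be a child of $u$, and let $a$ be the leaf of $\tau_u$ in its branch. The channel from $u$ to $a$ is the composition of the channels from $u$ to $u'$ and from $u'$ to $a$. The latter is already known and is injective (it is the identity if $u'=a$). This determines the former.

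(b) The positive joint weight functions of all the variables are the functions $\exp\psi$ with $\psi\in\Phi$ real. By (a), the map from $\psi$ to the chosen marginals is finite-to-one on a non-empty open set. By the constant rank theorem, its differential is injective somewhere. That differential is the map in the statement, and its injectivity is a Zariski-open condition on $\theta$. There are finitely many choices of triples, so generically it holds for all of them.

(c) Write $v=P_\theta[\varphi]$ and $v'=P_\theta[\varphi']$, where $\varphi$ and $\varphi'$ depend on the ends of $e$ and $e'$ respectively. By (b), $\varphi=\varphi'$. These functions depend on disjoint sets of variables, so they are constant. ∎

### A.2 Proof of Claim 5

First let $n=t=7$. Fix an internal edge $e$, and let $L$ and $L'$ be the spans of the $\alpha_l$ and the $\beta_l$ in eq. 1. Varying a single potential leaves at least one of these two families unchanged. Hence
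$$\mathcal T\subseteq L\otimes V(S')+V(S)\otimes L' .$$

Let $\bar v$ be the image of $v$ in $V(S)\otimes(V(S')/L')$, and fix $a\in S$. For every $\xi_a$, the hypothesis gives $\xi_a\bar v\in L\otimes(V(S')/L')$. Summing out $x_a$ annihilates $\xi_a\bar v$, because $\xi_a$ has zero column sums. Summing out $x_a$ is also injective on $L$, because $S$ contains another leaf, at which the marginals of the $\alpha_l$ are independent. Thus $\xi_a\bar v=0$.

The matrices with zero column sums have trivial common kernel, so $\bar v=0$. This means $v\in V(S)\otimes L'$. By symmetry $v\in L\otimes V(S')$, and therefore $v\in L\otimes L'=\mathcal T_e$.

The five internal vertices form a tree of maximum degree at most three. It is not a star, so it has two disjoint edges. Claim 3(c) gives $v\in\mathbb CP_\theta$.

For general $n\ge t\ge7$, let $A$ be any set of seven leaves. By the chain rule, $\mathcal T|_A$ lies in the tangent space of the restricted model, which is generic. Also $\xi_a(v|_A)=(\xi_av)|_A$ for $a\in A$. The case above gives $v|_A=cP_\theta|_A$, where $c=v(1)/P_\theta(1)$ does not depend on $A$. Thus $v-cP_\theta\in\mathcal T$ vanishes on all triples, and it is zero by claim 3(b). ∎

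### A.3 Proof of Claim 6

Fix $i$ and put $U=U_i$. For a list of subspaces $Z_1,\dots,Z_\ell$ and $g\in G^\ell$, write $W(g)=\sum_jg_jZ_j$. The dimension of $U\cap W(g)$ is constant on a non-empty open set. Call this value $\kappa$.

Start with the list $(U_j)_{j\ne i}$. Whenever appending another copy of a member increases $\kappa$, append it. The process ends, and the number of copies appended is at most the final value of $\kappa$. From now on use the final list. For every $g$,
$$\dim W(g)\le\sum_j\dim U_j+\rho\kappa. \tag{5}$$

Take a generic pair $(g,g')\in G^\ell\times G^\ell$, and set $g^{(j)}=(g'_1,\dots,g'_j,g_{j+1},\dots,g_\ell)$. Both $U\cap W(g^{(j-1)})$ and $U\cap W(g^{(j)})$ have dimension $\kappa$. Both lie in
$$U\cap\big(W(g^{(j-1)})+g'_jZ_j\big),$$
which also has dimension $\kappa$ by the stopping rule. They are therefore equal. It follows that $U\cap W(g)=U\cap W(g')$. Fixing one suitable $g$, we obtain a subspace $K_i$ of dimension $\kappa$ and a non-empty open set $\Omega\subseteq G^\ell$ such that $U\cap W(g')=K_i$ for all $g'\in\Omega$.

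Choose finitely many $h_1,\dots,h_q\in G$ with $\langle K_i\rangle=\sum_lh_lK_i$. Since $G^\ell$ is irreducible, some $g$ satisfies $h_l^{-1}g\in\Omega$ for all $l$, where $h_l^{-1}$ multiplies every coordinate. Then $K_i\subseteq W(h_l^{-1}g)=h_l^{-1}W(g)$. Hence $\langle K_i\rangle\subseteq W(g)$, and eq. 5 gives eq. 2.

The projection of $\Omega$ to the coordinates of the original list is open. Thus $U_i\cap\sum_{j\ne i}g_jU_j\subseteq K_i$ for generic $(g_j)_{j\ne i}$. If $(g_1,\dots,g_r)$ is generic, so is $(g_i^{-1}g_j)_{j\ne i}$. A relation $\sum_jg_ju_j=0$ gives $u_i\in\sum_{j\ne i}g_i^{-1}g_jU_j$, and therefore $u_i\in K_i$. ∎

### A.4 Proof of Theorem 9

We work in $V_t([n])$. Let $X_T$ be the Zariski closure of the set of tensors $P_\theta$ on $T$. It is an irreducible cone, invariant under $G_{[n]}$. It has dimension $D$ by claim 3(b), and its tangent space at a generic $P_\theta$ is $\mathcal T$. The first four stages prove the first assertion.

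**Independence.** Put $\rho=2n^2m^4$. This bounds $\dim(\mathcal T+\mathfrak g\mathcal T)$, because $D\le2nm^2$ and $1+\dim\mathfrak g\le nm^2$. The hypothesis says that $r+2\rho\le N/(13mt)$. By claim 4, corollary 7(b) and app. B, for any $r$ trees and generic components,
$$(\mathcal T_i+\mathfrak g\mathcal T_i)+\sum_{j\ne i}\mathcal T_j\quad\text{is a direct sum of }r\text{ subspaces, for every }i. \tag{6}$$
In particular, the summation map on $X=\prod_iX_{T_i}$ has image of dimension $rD$.

**A second decomposition is generic.** Let $X'=\prod_jX_{T'_j}$ come from any tuple of $r$ trees. Mixtures with fewer components are included, since each cone contains zero. Consider
$$\Big\{(\mathbf P,\mathbf Q)\in X\times X':\ \sum_iP_i=\sum_jQ_j\Big\}.$$
A generic $\mathbf P$ avoids the images of all irreducible components that do not dominate $X$, for each of the finitely many choices of $X'$. Let $J$ be a component that dominates $X$.

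The summation map on $J$ has image of dimension $rD$, and it factors through $X'$. Since $X'$ is irreducible of dimension $rD$, $J$ also dominates $X'$. By generic smoothness there is a dense open smooth subset $J^\circ$ on which both projections are submersions and both tuples are generic. Differentiating the defining equation shows that, at each point of $J^\circ$,
$$W:=\sum_i\mathcal T_i=\sum_j\mathcal T'_j,$$
where $\mathcal T'_j$ is the tangent space at $Q_j$.

**Its components lie in the span of the $P_i$.** Fix a point of $J^\circ$ and an index $j$. Consider the curve in $X'$ that multiplies $Q_j$ by $1+z$ and fixes the other components. Since the projection to $X'$ is a submersion, this lifts near $z=0$ to a holomorphic curve $(\mathbf P(z),\mathbf Q(z))$ in $J^\circ$ through our point.

The tangent space of a cone is unchanged by rescaling, so $W$ is constant along the curve. Invariance gives $\mathfrak gP_i(z)\subseteq W$. The derivative $v_i$ of $P_i(z)$ at zero thus satisfies $v_i\in\mathcal T_i$ and $\mathfrak gv_i\subseteq W$. Eq. 6 implies $\mathfrak gv_i\subseteq\mathcal T_i$, and claim 5 gives $v_i\in\mathbb CP_i$. Since $\sum_iv_i=Q_j$, we have throughout $J^\circ$
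$$Q_j=\sum_ic_{ji}P_i. \tag{7}$$
The coefficients are holomorphic functions on $J^\circ$, because the $P_i$ are independent.

**Its components are the $P_i$.** Let $\Lambda=\operatorname{span}\{P_i\}$, and suppose $c_{ji}\ne0$ at a point of $J^\circ$. For any $v\in\mathcal T_i$, some tangent vector of $J^\circ$ moves $P_i$ by $v$ and fixes the other $P_{i'}$. Differentiating eq. 7 along it gives $c_{ji}v\in\mathcal T'_j+\Lambda$. Hence $\mathcal T_i\subseteq\mathcal T'_j+\Lambda$.

The space $\mathcal T'_j+\Lambda$ has dimension at most $D+r-1$, since $0\neq Q_j\in\mathcal T'_j\cap\Lambda$. For $i\ne i'$, eq. 6 gives $\dim(\mathcal T_i+\mathcal T_{i'}+\Lambda)=2D+r-2$, which is larger. Each $Q_j$ is thus a multiple of a single $P_i$. The $Q_j$ are independent and have the same sum as the $P_i$, so $\mathbf Q$ is a permutation of $\mathbf P$. This is a closed condition, and so it holds on all of $J$.

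Finally, suppose a non-negative model $Q$ has the same marginals of order $t$ as a generic $P_i$. The quartet test shows that its tree is $T_i$. All its two-leaf marginals have rank $k$, and each factors through the joint table of every edge on the connecting path. Thus $Q$ is regular, and claim 3(a) identifies its parameters.

**The converse.** Let $\{a,b\}$ be a common cherry. In one component, let $u$ be the neighbor of $a$ and $b$, and root the tree at the third neighbor of $u$. Let $M$, $M_a$ and $M_b$ be the column-stochastic channels from the root to $u$, from $u$ to $a$, and from $u$ to $b$.

For a $k\times k$ matrix $R$ near the identity with column sums one, replace these channels by
$$RM,\qquad M_aR^{-1},\qquad M_bR^{-1}.$$
Positive channels remain positive. Since $M$ is generically invertible, this gives $k(k-1)$ independent parameter directions. The products $M_aM$ and $M_bM$ are unchanged, and so is every marginal that omits $a$ or $b$.

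Doing this in all components gives $rk(k-1)$ directions. They affect only the $(m-1)^2N$ coordinates of $V_t([n])$ whose support contains $a$ and $b$. Under the stated inequality, the map from parameters to marginals therefore has a non-injective differential at generic points. By the constant rank theorem, its fiber through a generic point has positive dimension. Reordering and relabeling account for only finitely many points of that fiber. ∎

### A.5 Proof of Claim 12

Put $s=\lambda d$ and $j=d/2\ge4$. By claim 11(a), $P_i|_{A^c}=P(p_i\,\cdot)$ lies in $C(A)$ for every $A$. Hence each $P_i$ lies in $\Lambda'$. For the reverse inclusion, let $v\in\Lambda'$.

**Splitting $v$.** For each $A$, write $v|_{A^c}=\sum_ic_i^A$ with $c_i^A\in C_i(A)$. For two sets $A,A'$, the differences $c_i^A-c_i^{A'}$ form a relation on $B=(A\cup A')^c$. By claim 11(b), $c_i^A$ and $c_i^{A'}$ agree on $\mathcal F_j(B)$.

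We can thus define $v_i\in V_j([n])$ on monomials by $v_i(h)=c_i^A(h)$, using any $A$ disjoint from the support of $h$. Then $v=\sum_iv_i$ in $V_j([n])$. Moreover, for every $i$ and $A$ there is a function $p$ of $x_A$ with
$$v_i(h)=P_i(ph)\qquad\text{for all }h\in\mathcal F_j(A^c). \tag{8}$$

**Localizing $v_i$ at an edge.** Let $e$ be an edge of $T_i$ whose sides $S,S'$ each have at least $s+j$ leaves. Factor $P_i$ as in eq. 1, and fix leaves $a\in S$ and $a'\in S'$. By independence of the one-leaf marginals, there are functions $q_l$ of $x_a$ and $q'_l$ of $x_{a'}$ with
$$\alpha_l(q_{l'})=\beta_l(q'_{l'})=\delta_{ll'}.$$

Take a monomial of degree at most $j-1$ and write it as $hh'$, with $h$ on $S$ and $h'$ on $S'$. Choose $A\subseteq S$ disjoint from the support of $h$. Every $\beta_l$ annihilates the function $f'=h'-\sum_{l'}\beta_{l'}(h')q'_{l'}$, and $hf'\in\mathcal F_j(A^c)$. Eqs. 1 and 8 give $v_i(hf')=0$, that is,
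$$v_i(hh')=\sum_{l'}\beta_{l'}(h')\,v_i(hq'_{l'}).$$
Now choose $A\subseteq S'\setminus\{a'\}$. The same argument with the sides exchanged gives
$$v_i(hq'_{l'})=\sum_l\alpha_l(h)\,v_i(q_lq'_{l'}).$$
Thus, in $V_{j-1}([n])$, the vector $v_i$ equals $\sum_{l,l'}v_i(q_lq'_{l'})\,\alpha_l\otimes\beta_{l'}$, which lies in $\mathcal T_e$.

**Two disjoint edges.** Start at an internal vertex of $T_i$ whose branches each have at most $n/2$ leaves. Walk three edges away from it, always entering the branch with the most leaves. The far sides of these edges have at least $n/3$, $n/6$ and $n/12$ leaves, and their near sides have at least $n/2$.

Admissibility gives $n/12\ge s+j$, so the previous stage applies to the first and third edges. They have no common vertex, and $j-1\ge3$. By claim 3(c), $v_i$ is a multiple of $P_i$ in $V_{j-1}([n])$. Summing over $i$ completes the proof. ∎

## Appendix B. From Generic Translates to Generic Parameters

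The group $G_B^r$ acts linearly on the potentials $\theta=(\theta_1,\dots,\theta_r)$, by multiplying the leaf potentials of each component. This action satisfies $P_{g_i\theta_i}=g_iP_{\theta_i}$. Tangent spaces, the spaces $\mathcal T+\mathfrak g\mathcal T$, and the row and column spaces in claim 11 consequently satisfy $U_i(g_i\theta_i)=g_iU_i(\theta_i)$ for the groups specified where they are used.

Fix a conclusion of corollary 7 for one of these families, and let $\mathcal E$ be the set of potentials at which it holds for the subspaces $U_i(\theta_i)$. Membership in $\mathcal E$ is expressed by polynomial equations and quantifiers over $\mathbb C$. By Chevalley's theorem, $\mathcal E$ is constructible.

For generic $\theta$, the corollary gives $g\theta\in\mathcal E$ for all $g$ in a dense open subset of $G_B^r$. The identity lies in the closure of that subset, so $\theta$ lies in the closure of $\mathcal E$. Thus $\mathcal E$ is dense. A dense constructible set contains a non-empty Zariski-open set, so the conclusion holds for generic potentials. ∎
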